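# Relative-Error Gaussian Summation by a Fixed Positive Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for Gaussian summation are either fixed linear maps, which guarantee absolute error, or adaptive searches, which inspect the weights in order to guarantee relative error. We show that one fixed network of additions and multiplications by positive constants can guarantee relative error for all positive weights at once. For $N$ samples from a bounded density on a cube of any fixed dimension, the network has size $N^{1+o(1)}$ whenever the bandwidth and the tolerance are at least $\exp(-N^{o(1)})$. On a grid there is an exact network of size $O(N\log^{4.17}N)$, a subtraction-free counterpart of FFT convolution. For arbitrary points in fixed dimension the size is truly subquadratic. Some dependence on the bandwidth is necessary: for almost every point set, exhaustive summation is an optimal linear method as the bandwidth tends to zero.

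## 1 Gaussian Summation with Relative Error

Let $X$ be a list of $N\ge2$ *query points* and $Y$ a list of $N$ *reference points* in $\mathbb R^D$. Given weights $w_y>0$ and a *bandwidth* $h$, we want the sums
$$G(x)=\sum_{y\in Y}w_yK(x,y),\qquad K(x,y)=e^{-|x-y|^2/2h^2}.$$
Lee and Gray (2006) require $|\widetilde G(x)-G(x)|\le\epsilon G(x)$ at every query point, over the wide range of bandwidths visited by cross-validation. Of the fast methods they compare, only the adaptive ones meet this tolerance automatically. We ask whether adaptivity is necessary.

**Linear methods.** The Fast Gauss Transform (Greengard & Strain, 1991), its improved version (Yang et al., 2003) and FFT convolution (Silverman, 1982) return $Aw$ for a matrix $A$ that does not depend on $w$. Their truncation or rounding errors are proportional to the total weight. Letting $w$ approach a coordinate vector shows that a linear method meets the relative tolerance for all positive weights if and only if
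$$|A(x,y)-K(x,y)|\le\epsilon K(x,y)\quad\text{for all }x\in X,\ y\in Y.\tag{1}$$
Such a method cannot prune any pair, however distant.

**Adaptive methods.** Dual-tree algorithms (Gray & Moore, 2001; Lee & Gray, 2006) prune against a running lower bound on $G(x)$. Worst-case bounds come from work on softmax attention, since a Gaussian sum is a softmax denominator in dimension $D+1$. Improving on Gupta et al. (2026), Huang and Chen (2026) obtain time $\widetilde O(N^{2-2/(\lceil D/2\rceil+1)})$, which is near-linear for $D\le2$. Their geometric search depends on the weights.

**Subtraction-free methods.** A computation that only adds and multiplies positive numbers keeps its relative accuracy in floating point. Positive low-rank expansions (Scetbon & Cuturi, 2020) are of this kind, but their rank grows polynomially in $1/h$. On a grid, summing along one axis at a time costs $DN^{1+1/D}$. Auricchio et al. (2018) use that method for Sinkhorn iterations, having found the FFT too unstable. We know of no earlier linear method for scattered points that satisfies (1) at subquadratic cost for small bandwidths.

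**This paper.** Let $0<\epsilon\le\frac12$, and write $B=\log(N/\epsilon)+\log(2+1/h)$ for points in $[0,1)^D$. We construct subtraction-free linear methods with the following costs.

- On a grid, $K$ is computed exactly at every bandwidth, at cost $O(DN\log^{4.17}N)$ (Theorem 1).
- If no cube of volume $1/N$ holds more than $\kappa$ points of either list, (1) is achieved at cost $\kappa^2N^{1+\eta}B^{O(1)}$, for every fixed $D$ and $\eta>0$. The network can be built within the same bound (Theorem 2, the main result).
- For arbitrary points, (1) is achieved at cost $N^{2-\delta}B^{O(1)}$, where $\delta>0$ depends only on $D$ (Theorem 3).

Theorems 4 and 5 give lower bounds.

Several ingredients are borrowed. The grid recursion follows the pattern of Cooley and Tukey (1965) and uses the rescaling of Bluestein (1970). Lemma 3 adapts the removal of negations by Berkowitz (1982). Forcing paths to be straight by convexity is standard for distance preservers (Coppersmith & Elkin, 2006). Lemma 4 is interpolation along lines (Beaver & Feigenbaum, 1990), applied to memory that is already in use, as in catalytic computation (Buhrman et al., 2014; Cook & Mertz, 2024). The main new idea is that the curvature of the Gaussian can store information for the network, at every scale simultaneously.

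## 2 Positive Networks and Expansions

Write $[n]=\{0,\dots,n-1\}$. A *linear network* is a directed acyclic multigraph with weighted edges, a source for each reference point and a sink for each query point. Every other vertex, like each sink, computes the weighted sum of its predecessors. Thus $A(x,y)$ is the sum, over paths from $y$ to $x$, of the product of the edge weights. The *size* is the number of edges, and the *depth* is the length of the longest path.

The network is *positive* if all its weights are. With pairwise summation and no overflow or underflow, a positive network incurs a relative rounding error of $O(\text{depth}\cdot\log\text{size})$ units of roundoff, to first order, for every positive input.

Sizes add when matrices are added, multiplied or assembled from blocks. *Rescaling*, meaning multiplication on either side by a positive diagonal matrix, is free. We may therefore replace $K$ by $e^{\langle x,y\rangle/h^2}$ and translate $X$ and $Y$ independently. Multiplying a matrix entrywise by a sum of $R$ positive rank-one matrices multiplies the size by at most $R$. It suffices throughout to achieve (1) with $O(\epsilon)$ in place of $\epsilon$.

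The first lemma replaces the Hermite and Taylor expansions by one with positive terms.

**Lemma 1.** Positive expansion: *Let $R\ge1$ and $L=\ln(8/\epsilon)$. There are $O(R\sqrt L+L)$ nodes $z_t$ and coefficients $c_t>0$, including $z_0=0$ and $c_0=\sqrt{\pi/L}$, such that $\sum_tc_te^{2z_ts}$ approximates $e^{s^2}$ with relative error $\epsilon$ for $|s|\le R$. Consequently, for fixed $D$ and $\xi,\zeta\in[-1,1]^D$, the matrix $e^{\lambda\langle\xi,\zeta\rangle}$ is approximated with entrywise relative error $O(\epsilon)$ by a sum of $O((\lambda+L)^D)$ positive rank-one matrices.*

*Proof.* Put $z_t=\pi t/\sqrt L$ and $c_t=c_0e^{-z_t^2}$. By Poisson summation, $c_0\sum_{t\in\mathbb Z}e^{-(s-z_t)^2}$ differs from $1$ by at most $2\sum_{j\ge1}e^{-Lj^2}\le3e^{-L}$. Dropping the nodes with $|z_t|>R+\sqrt L$ loses at most $2c_0e^{-L}/(1-e^{-2\pi})\le3e^{-L}$. Multiplying by $e^{s^2}$ gives the first claim. For the second, apply it in each coordinate with $s=\sqrt{\lambda/2}\,(\xi_i+\zeta_i)$ and rescale. □

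We describe the networks for scattered points as *scored programs*. Such a program is a fixed sequence of steps acting on a finite memory. A step may make a guess. Then, as an arbitrary function of the memory and the guess, it either aborts, or updates the memory and adds a real number to the score. The initial memory names a reference point, and the final memory names a query point. The score is not stored in the memory, and loop counters are part of the step number.

Given $\lambda>0$, create a vertex for each step and memory content. Create an edge for each transition, with weight $e^{\lambda\cdot\text{(score added)}}$. This positive network computes
$$A(x,y)=\sum_{\text{runs from }y\text{ to }x}e^{\lambda\cdot\text{score}}.\tag{2}$$
Guesses are summed over, so no randomness is involved.

## 3 Translation Operators on a Grid

Say that a matrix has *type* $(n,\beta,\delta)$ if, after rescaling, its entries are $f(i+j)e^{\beta(i+j)^2}$ for $i,j\in[n]$, where $|f-1|\le\delta<1$. Let $C(n,\beta,\delta)$ be the least size within which every such matrix has an exact positive network.

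Both $e^{-\beta(i-j)^2}$ and $e^{2\beta ij}$ have type $(n,\beta,0)$. Shifting $i$ or $j$ changes the exponential only by rescaling. Hence a square block of consecutive rows and columns keeps the parameters $\beta$ and $\delta$.

The next operator splits a transform into coarse and fine transforms of the same kind.

**Lemma 2.** Splitting operator: *If $\beta\rho^2\ge1$ and $\delta\le\frac12$, then*
$$C(3\rho m,\beta,\delta)\le36\rho\,C(m,9\rho^2\beta,0)+18m\,C\big(\rho,\beta,\delta+6e^{-3\beta\rho^2}\big).$$

*Proof.* Let $k=3\rho$. The index set is the union of three translates of $\{ka+r:a\in[m],\,r\in[\rho]\}$, which cuts the matrix into nine parts. In one part, index rows by $(a,r)$ and columns by $(b,c)$. After rescaling and shifting $f$, the entries are $f(s)e^{\beta s^2}$, where
$$s=k\tau+\sigma,\qquad\tau=a+b,\qquad\sigma=r+c-\rho,\qquad|\sigma|\le\rho.$$
Extend $f$ by $1$ where it is undefined. For each $\sigma$, consider the linear system
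$$\sum_{t\in[2m]}\psi_t(\sigma)\,e^{-\beta[(k(\tau-t)+\sigma)^2-\sigma^2]}=f(k\tau+\sigma),\qquad\tau\in[2m].$$
Its diagonal entries are $1$, and the bracket is at least $3\rho^2|\tau-t|$. So each off-diagonal row sum is at most $\theta=3e^{-3\beta\rho^2}\le\frac16$. The Neumann series gives a solution with
$$|\psi_t(\sigma)-1|\le\delta+\tfrac32\cdot\tfrac{\theta}{1-\theta}\le\delta+2\theta<1.$$
Multiplying the system by $e^{\beta s^2}$ yields the exact identity
$$f(s)e^{\beta s^2}=\sum_{t\in[2m]}e^{2\beta k^2ta}\,\Big[\psi_t(\sigma)e^{\beta(\sigma^2+2kt\sigma-k^2t^2)}\Big]\,e^{2\beta k^2tb}.$$

Let $V=(e^{2\beta k^2tb})_{t,b}$, which consists of two blocks of type $(m,k^2\beta,0)$. The identity says to apply $V$ for each $c$, then the bracketed $\rho\times\rho$ matrix for each $t$, and then $V^{T}$ for each $r$. The bracketed matrices have type $(\rho,\beta,\delta+2\theta)$. Summing over the nine parts gives the bound. □

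When the bandwidth exceeds the block length, the following operator takes over.

**Lemma 3.** Flat operator: *There is an absolute constant $C_0$ such that $C(n,\beta,(2n)^{-C_0})=O(n\log2n)$ whenever $\beta n^2\le1$.*

*Proof.* Let $\delta=(2n)^{-C_0}$, and apply Lemma 1 with tolerance $\delta$ to $s=\sqrt\beta\,(i+j)\le2$. The matrix becomes a sum of $O(\log 2n)$ positive rank-one matrices and $c_0(J+\Delta)$. Here $J$ is the all-ones matrix, and $\Delta$ is a Hankel matrix with entries at most $2e^4\delta/c_0$ in absolute value.

FFT convolution in real arithmetic gives a signed network for $\Delta$ of size $O(n\log2n)$. Each butterfly layer has bounded absolute row sums. So the absolute path weights into any output total at most $(2n)^{O(1)}\max|\Delta_{ij}|$, which is less than $1$ if $C_0$ is large.

Write $\Delta=\Delta^+-\Delta^-$ by separating the positive paths from the negative ones. Doubling each vertex to record the sign gives positive networks for $\Delta^+$ and $\Delta^-$. Now
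$$J+\Delta=\Delta^++\Delta^-(J-I)+(\mathbf 1-\Delta^-\mathbf 1)\mathbf 1^{T}.$$
The last term is a positive rank-one matrix. The matrix $J-I$ has a positive network of size $O(n)$: sum up a binary tree, then pass down to each node the sum of the inputs outside it. □

**Theorem 1.** *Let $X=Y=[n]^D$ and $N=n^D$. For every $h>0$, the matrix $K$ is computed exactly by a positive network of size $O(DN\log^{4.17}n)$ and depth $O(D\log^2n)$. The constants are absolute.*

*Proof.* The matrix is a Kronecker product, computed by $Dn^{D-1}$ one-dimensional transforms. So let $D=1$ and $\beta=1/2h^2$.

For $\beta\ge1$, put $F(n)=\sup_{\beta\ge1}C(n,\beta,1/n)\le n^2$. For $n\ge12$, let $m=\rho=\lceil\sqrt{n/3}\,\rceil\le\sqrt n$, and pad the matrix to order $3\rho^2$. Since $1/n+6e^{-3\rho^2}\le1/\rho$, Lemma 2 gives $F(n)\le54\rho F(\rho)$. That is,
$$F(n)/n\le18\,\big(1+O(n^{-1/2})\big)\,F(\rho)/\rho.$$
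There are at most $\log_2\log_2n$ levels, and the factors $1+O(n^{-1/2})$ have a bounded product. Hence $F(n)=O(n(\log n)^{\log_218})$, and $\log_218<4.17$.

For $\beta<1$, let $n_0=\lfloor\beta^{-1/2}\rfloor$ and $\rho=n_0\lceil C_1\sqrt{\ln2n_0}\,\rceil$. For a large constant $C_1$ we have $\beta\rho^2\ge1$ and $6e^{-3\beta\rho^2}\le(2n_0)^{-C_0}$. There are three cases.

- If $n\le n_0$, apply Lemma 3.
- If $n_0<n\le\rho$, apply Lemma 3 to $O(\log2n_0)$ blocks of order at most $n_0$.
- If $n>\rho$, apply Lemma 2 once with $m=\lceil n/3\rho\rceil$. The coarse transforms have parameter $9\rho^2\beta\ge1$ and were treated above. Each fine transform is cut into blocks of order $n_0$ and costs $O(\rho\log^{3/2}2n_0)$ by Lemma 3.

The depth triples at each level of the recursion, and the flat operator has depth $O(\log 2n)$. □

## 4 New Algorithm for Scattered Points

A scored program of size about $N$ has about $\log N$ bits of memory. To score $\langle x,y\rangle$ it needs to know both points, which takes $2\log N$ bits. We store one linear combination of each pair of corresponding digits of $x$ and $y$. The program guesses the missing digit whenever it needs it, and wrong guesses lower the score. The positions of the points within their grid cells are arbitrary data, so they must be retrieved from tables without ever holding a complete address.

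**Parameters.** Fix an integer $d\ge2$. In Sections 4 and 5, implied constants may depend on $D$ and $d$, except those in exponents of $Q$ and $N$, which are absolute. Let
$$u=\lceil N^{1/(d^3D)}\rceil,\qquad Q=u^{d^2},\qquad E=d^2D,$$
and choose a prime $p$ with $Eu<p\le2Eu$. Base-$u$ expansion gives a bijection $\iota:[Q]^D\to[u]^E\subset\mathbb F_p^E$. Note that
$$N\le Q^{dD}=O(N),\qquad p^E=O(Q^D),\qquad p^d=O(Q^{1/d}).$$
Choose a positive integer $P=O(B)$ with $2D\,2^{-P}/h^2\le\epsilon$, and set
$$T=1+2(dDP+DP^2)p^d,\qquad S=16\lceil\sqrt{DT}\,\rceil,\qquad W=SQ,$$
$$Z=Q^{dD(T+1)},\qquad\lambda_0=4\ln(Z/\epsilon).$$

Let $m$ be the largest integer in $\{1,\dots,d\}$ for which $\lambda=(W^mh)^{-2}$ is at least $\lambda_0$. If there is none, then $h^{-2}<\lambda_0W^2$, and Lemma 1 alone gives a network of size $NQ^{O(D)}B^{O(1)}$. Otherwise multiply all points by $W^m$. The target matrix becomes $e^{\lambda\langle x,y\rangle}$.

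**Digits.** Each coordinate now has $m$ base-$W$ digits and a fractional part. Classify the points by the quotients of their digits on division by $Q$, and by which of $16D$ equal intervals contains each fractional part. There are $O(S^{dD})$ classes, and we build a separate network for each pair of classes.

After translating each class, its points have the form
$$x=\sum_{l=1}^m\omega_la_l+\xi,\qquad y=\sum_{l=1}^m\omega_lb_l+\zeta,$$
where $\omega_l=W^{m-l}$, $a_l,b_l\in[Q]^D$ and $\xi,\zeta\in[0,\frac1{16D})^D$. Truncate $16D\xi$ and $16D\zeta$ to $P$ binary places. This changes $\lambda\langle x,y\rangle$ by at most $\epsilon$.

Let $k$ be the largest number of points of either list in a unit cell. A query point has an *address* $(a_1,\dots,a_m,r)$, and a reference point has an address $(b_1,\dots,b_m,c)$, with $r,c\in[k]$. Each of the $DP$ bits describing $\xi$ or $\zeta$ is a function of the address, taken to be $0$ at unused addresses.

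Define the tails $x^{(l)}=\sum_{j>l}\omega_ja_j+\xi$ and $y^{(l)}=\sum_{j>l}\omega_jb_j+\zeta$. Since $W\ge16Q$, downward induction on $l$ gives
$$x^{(l)},\,y^{(l)}\in[0,\omega_l/16]^D,\tag{3}$$
whatever bits are used for $\xi$ and $\zeta$. Expanding the inner product gives
$$\langle x,y\rangle=\sum_{l=1}^m\Big[\omega_l\langle a_l,\omega_lb_l+y^{(l)}\rangle+\omega_l\langle x^{(l)},b_l\rangle\Big]+\langle\xi,\zeta\rangle.\tag{4}$$

**Tables.** The following operator lets a table be read using a register whose content is arbitrary.

**Lemma 4.** Encoding operator: *There is a linear map taking each $g:[u]^E\to\mathbb F_p$ to a table $\Gamma:\mathbb F_p^E\times\mathbb F_p\to\mathbb F_p$ such that*
$$\sum_{t\in\mathbb F_p}\Gamma(z+tb,\,t)=g(b)\qquad\text{for all }b\in[u]^E,\ z\in\mathbb F_p^E.$$

*Proof.* Interpolate $g$ by a polynomial of degree less than $u$ in each variable. Its total degree is less than $p-1$, so $\Gamma(z,t)=-t^{p-1}g(z/t)$ is a homogeneous polynomial of degree $p-1$. As a polynomial in $t$, $\Gamma(z+tb,t)$ has degree at most $p-1$, and its coefficient of $t^{p-1}$ is $-g(b)$. Finally, $\sum_tt^i$ equals $0$ for $0\le i<p-1$ and equals $-1$ for $i=p-1$. □

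**Registers.** The program is shown in Figure 1. It has one register for each level $l$. A *clear* register holds a digit in $[Q]^D$. A *packed* register holds a vector $s_l\in[(T+1)Q]^D$, stored as $\lfloor s_l/Q\rfloor$ together with $z_l=\iota(s_l\bmod Q)\in\mathbb F_p^E$. At any time the packed registers are $1,\dots,j$ for some $j\ge0$, and $z_{j+1}$ then denotes one spare register.

```
Main(b_1, ..., b_m, c)
  for l = 1, ..., m                                   // descent
    guess â_l ∈ [Q]^D
    score += ω_l⟨â_l, ω_l b_l + y^(l)⟩ + T_l ω_l²|b_l|²/2
    replace b_l and â_l by the packed s_l = â_l + T_l b_l
  if m = d:  guess r ∈ [k], score += ⟨ξ, ζ⟩, erase c  // middle
  else:      erase c, guess r ∈ [k]
  for l = m, ..., 1                                   // ascent
    (a_l, v) = Read(l), replace s_l by the clear a_l
    score += ω_l⟨x^(l), v⟩
  output (a_1, ..., a_m, r)

Read(l)
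  guess v ∈ [Q]^D,  s_l −= v,  score −= ω_l²|v|²/2
  return (s_l − τv, v), where τ calls of Read(l) remain

Sweep(l)
  if l = 0:  acc += Γ_0(z_2, t_1; ...; z_{j+1}, t_j), return
  for t_l = 0, ..., p − 1
    Sweep(l − 1)
    (a, v) = Read(l)
    z_{l+1} += ι(v) for a bit of ζ, or ι(a) for a bit of ξ
```

Figure 1: The scored program. $T_l$ is the total number of calls of Read($l$). Temporary values are erased after use.

Scores involving $\xi$ or $\zeta$ are added one bit at a time, or one pair of bits at a time for $\langle\xi,\zeta\rangle$. Each bit is obtained by a *lookup*, as follows.

1. Fix the clear part of the address. The bit is then a function $\Gamma_j$ of the first $j$ digits, identified with their images under $\iota$.
2. For $l=j,\dots,1$, let $\Gamma_{l-1}$ result from applying Lemma 4 to the $l$-th argument of $\Gamma_l$. These tables are computed when the network is built.
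3. The program sets the spare register and $\mathrm{acc}\in\mathbb F_p$ to zero, calls Sweep($j$), and takes $\mathrm{acc}$ as the bit.

The program aborts whenever a value is out of range. This includes reading a register whose $z_l$ lies outside $[u]^E$, returning a digit outside $[Q]^D$, and ending a lookup with $\mathrm{acc}\notin\{0,1\}$.

There are at most $2(dDP+DP^2)$ lookups, and each reads any one level at most $p^d$ times. Hence $T_l\le T$. The sequence of calls is fixed, so $T_l$ and $\tau$ are known in advance.

Each packed register has two uses. It records the guesses made at its own level, and it is the workspace for lookups at the level above. This sharing keeps the memory near $\log N$ bits.

## 5 Error Guarantee

Fix a run from $y$ to $x$. Call a read of level $l$ *honest* if its guess is the digit $b_l$ of $y$. The first lemma shows that wrong guesses cannot corrupt coarser levels.

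**Lemma 5.** *Suppose all reads of levels $1,\dots,l-1$ are honest. Then:*

1. *At each read of a level $i\le l$, the vector $s_i$ equals its initial value minus the earlier guesses at that level.*
2. *Each read of a level $i<l$ returns $(a_i,b_i)$, and $a_i=\hat a_i$.*
3. *Each lookup made with fewer than $l$ packed registers returns the correct bit of $x$ or $y$.*

*Proof.* We prove the first two claims by induction on $i$. Register $1$ is changed only by its own reads. Suppose the first claim holds for some $i<l$. After each honest read, $s_i=\hat a_i+\tau b_i$, so the read returns $(\hat a_i,b_i)$. The last read then sets $a_i=\hat a_i$.

A call of Sweep($i$) therefore adds the same vector to $z_{i+1}$ exactly $p$ times, which restores it. Level $i+1$ is not read during this call. So the first claim holds for $i+1$.

For the third claim, consider a lookup of a bit of $\zeta$ with $j<l$ packed registers. We show that Sweep($i$) adds
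$$\Gamma_i(b_1,\dots,b_i;\ z_{i+2},t_{i+1};\ \dots;\ z_{j+1},t_j)$$
to the accumulator. This is the definition when $i=0$. During Sweep($i$), the displayed registers and counters stay fixed, while $z_{i+1}$ runs through $z+t_i\,\iota(b_i)$ for some $z$. The induction hypothesis and Lemma 4 give the stated sum, whatever $z$ is. Taking $i=j$ gives the required bit.

The same argument applies to $\xi$ with $a_i$ in place of $b_i$. Sweeps never change clear registers or the labels $r$ and $c$, so the address used is that of $y$ or of $x$. □

Let $M(x,y)=\langle x,y\rangle$ if $m=d$, and $M(x,y)=\langle x,y\rangle-\langle\xi,\zeta\rangle$ if $m<d$. The second lemma bounds the score of every run.

**Lemma 6.** *For each $x$ and $y$, exactly one run from $y$ to $x$ has only honest reads, and its score is $M(x,y)$. Every other run from $y$ to $x$ has score at most $M(x,y)-\frac14$.*

*Proof.* By Lemma 5, a run with only honest reads outputs the address $(\hat a_1,\dots,\hat a_m,r)$ that it guessed. Its values all stay in range. This proves existence and uniqueness.

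Assign to level $l$ the scores of its descent step, its ascent step and all calls of Read($l$). Suppose the reads of levels $1,\dots,l-1$ are honest. The descent and ascent steps of level $l$ make their lookups with $l-1$ packed registers, so they use the true $y^{(l)}$ and $x^{(l)}$.

Write the guesses at level $l$ as $v_t=b_l+e_t$, for $1\le t\le T_l$. By Lemma 5, $a_l=\hat a_l-\sum_te_t$. The score of level $l$ minus the $l$-th bracket of (4) is therefore
$$\omega_l\sum_t\langle e_t,\omega_lb_l+y^{(l)}\rangle+\frac{\omega_l^2}2\sum_t\big(|b_l|^2-|v_t|^2\big)+\omega_l\langle x^{(l)},e_{T_l}\rangle.$$
The terms $\langle e_t,b_l\rangle$ cancel, leaving
$$\omega_l\sum_t\langle e_t,y^{(l)}\rangle+\omega_l\langle x^{(l)},e_{T_l}\rangle-\frac{\omega_l^2}2\sum_t|e_t|^2.\tag{5}$$
This vanishes if the reads of level $l$ are honest. When all reads are honest, the middle lookups are also correct, and the score is $M(x,y)$.

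Otherwise let $l$ be the smallest level with a dishonest read. Levels $1,\dots,l-1$ contribute exactly their brackets. Integer vectors satisfy $\|e\|_1\le|e|^2$, so (3) shows that (5) is at most
$$-\tfrac38\omega_l^2\sum_t|e_t|^2\le-\tfrac38\omega_l^2.$$

At a level $j>l$ the registers and lookups may be wrong. Still, the bracket of (4) is nonnegative, the reads score at most $0$, and the other two steps score at most $2TDQ^2\omega_j^2$ in total. Together these levels exceed their brackets by at most
$$4TDQ^2\omega_l^2/W^2\le\omega_l^2/64.$$
The middle step exceeds its true value by at most $1/256$. Since $\omega_l\ge1$, the score is at most $M(x,y)-\frac14$. □

**Theorem 2.** *Fix $D$ and $\eta>0$. Let $X,Y\subset[0,1)^D$, and suppose every axis-parallel cube of volume $1/N$ contains at most $\kappa$ points of each. For every $h>0$ and $0<\epsilon\le\frac12$, there is a positive network of size $\kappa^2N^{1+\eta}B^{O(1)}$ that satisfies (1). It can be constructed deterministically with that many arithmetic operations, floors and evaluations of elementary functions.*

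*Proof.* There are at most $Z$ runs between a given input and output. By (2) and Lemma 6, each entry of the network equals $e^{\lambda M(x,y)}(1+\vartheta)$, where $0\le\vartheta\le Ze^{-\lambda/4}\le\epsilon$.

If $m=d$, this is the target matrix. If $m<d$, the maximality of $m$ gives $\lambda<\lambda_0W^2=Q^{O(1)}B^{O(1)}$. Lemma 1 then supplies the missing factor $e^{\lambda\langle\xi,\zeta\rangle}$ using $Q^{O(D)}B^{O(1)}$ rescaled copies of the network.

It remains to count edges. The registers have $O((TQ)^{mD})$ possible contents.

- If $m=d$, a cell has volume at most $1/N$ in the original scale. The labels $r$ and $c$ then take at most $\kappa^2$ values together.
- If $m<d$, only one label is held at a time, and $k=O(\kappa(1+NW^{-mD}))$.

In both cases the registers and labels have $O(T^{dD}\kappa^2N)$ contents. The spare register, the temporary values and the guess of a digit contribute a factor $Q^{O(D)}$. The step that guesses $r$ has one edge for each resulting memory content. There are $O(T)$ steps and $O(S^{2dD})$ pairs of classes.

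Both $T^{dD}$ and $S^{2dD}$ are at most $Q^DB^{O(1)}$. The total size is thus
$$\kappa^2NQ^{O(D)}B^{O(1)}=\kappa^2N^{1+O(1/d)}B^{O(1)},$$
and we choose $d$ large in terms of $\eta$.

For each bit, the tables have $O(Q^{mD}kp^m)$ entries in total. Once the matrix of the map in Lemma 4 is known, each entry costs $O(Q^D)$ operations. That matrix costs $Q^{O(D)}$ operations. The edges can then be listed directly from Figure 1. □

For samples from a bounded density on the cube, $\kappa=O(\log N)$ with high probability. The size is then $N^{1+o(1)}$ whenever $B=N^{o(1)}$.

## 6 Arbitrary Point Sets

For clustered data we use a single level of the construction. In this section, constants in exponents of $m$ depend only on $D$. The first lemma lets $m$ unrelated blocks share one network.

**Lemma 7.** Sharing operator: *Fix $d\ge2$, and let $Q=u^d$ and $m=Q^d$ for an integer $u\ge2$. For each $b\in[Q]^d$ and $i,j\in[m^2]$, let $\xi_{b,i},\zeta_{b,j}\in[-1,1]^D$ have $P$-bit coordinates. There are an integer $\Lambda=m^{O(1/d)}P^{O(1)}$ and a scored program with inputs $(b,j)$ and outputs $(b',i)$, of size at most $m^4\Lambda$ and with at most $e^\Lambda$ runs from each input, such that:*

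1. *If $b'=b$, one run has score $\langle\xi_{b,i},\zeta_{b,j}\rangle$, and every other run scores at least $1$ less.*
2. *If $b'\ne b$, every run has score at most $\Lambda-1$.*

*Proof.* Write $i=(a,r)$ and $j=(c,c')$, with all four labels in $[Q]^d$. Take a prime $p\in(2d^2u,4d^2u]$, and store $r,c,c'$ in $\mathbb F_p^{d^2}$ by base-$u$ expansion. Let $\sigma=4D+2$, and let $T=O(P^2p)$ be the total number of reads made below.

The program guesses $a$, scores $\sigma(\langle a,b\rangle+T|b|^2/2)$, and replaces $(a,b)$ by $s=a+Tb$. It then guesses $r$. A read is as in Figure 1, with $\sigma$ in place of $\omega_l^2$. It is performed one coordinate at a time, so each of its steps has only $Q$ guesses.

The inner product is scored through $O(P^2)$ lookups, each a single use of Lemma 4.

- For a bit of $\zeta_{b,j}$, hold $(c,c')$ fixed, and add the digits of $b$, as read, to the register $r$.
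- For a bit of $\xi_{b,i}$, hold $r$ fixed, and add the digits of $(a,b)$, as read, to the register $(c,c')$.

Finally the program erases $(c,c')$, guesses $b'$, scores $-\sigma\langle s,b'\rangle$, and outputs $(b',s,r)$. It aborts on values out of range.

If all reads are honest, each lookup is correct and restores its register. If $b'=b$, the terms containing $\sigma$ total $-\frac\sigma2\sum_t|v_t-b|^2$. This is $0$ for the honest run and at most $-2D-1$ otherwise, while wrong lookups gain at most $2D$. For any $b'$, the score is at most $D+\sigma dQ^2(T+1)$.

The memory has $O(T^dm^4p)$ contents, and $T^d=QP^{O(1)}$. Each of the steps guessing $a$, $r$ and $b'$ has $O(T^dm^4)$ edges. There are $O(T)$ steps and at most $m^{T+3}$ runs from each input. All the bounds follow. □

Call two ordered lists a *Monge pair* if $\langle x'-x,y'-y\rangle\ge0$ whenever $x$ precedes $x'$ and $y$ precedes $y'$. This quantity is additive over rectangles of the matrix, and we call it the *mass* of the rectangle.

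**Lemma 8.** *For fixed $D$ and $\eta>0$, a Monge pair of lists of length $n\le N$ in $[0,1)^D$ has a positive network of size $n^{5/3+\eta}B^{O(1)}$ satisfying (1).*

*Proof.* Choose $m$ as in Lemma 7 with $n\le m^3=O(n)$, and take $P=O(B)$ large enough. Pad both lists by repeating their last points, and cut each into $m$ consecutive groups of $m^2$ points.

In one block, let $\xi$ and $\zeta$ be the offsets from the first points of the two groups. If the mass of the block is at most $\Phi$, then $0\le\langle\xi,\zeta\rangle\le\Phi$. Among the $\xi$, choose a basis of their span with maximum volume. By Cramer's rule every $\xi$ has coordinates in $[-1,1]$ in this basis. Hence $\langle\xi,\zeta\rangle=\Phi\langle\xi',\zeta'\rangle$ with $\xi',\zeta'\in[-1,1]^D$.

Let $\lambda_1=\Lambda+\ln(m^2/\epsilon)$. Blocks of mass at most $\lambda_1h^2$ are handled by Lemma 1, at total cost $m^{4+O(1/d)}B^{O(1)}$.

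The other blocks fall into $O(B)$ classes, each with masses in an interval $(\Phi/2,\Phi]$. Within one class and one antidiagonal of blocks, group the blocks by their rank along the antidiagonal modulo $4\Lambda+1$. We cover each group by one copy of Lemma 7, deleting unused inputs and outputs.

For a given group, choose functions $f$ and $g$ so that $R(x,y)=\langle x,y\rangle-f(x)-g(y)$ equals $\langle\xi,\zeta\rangle$ on its blocks. This leaves one free constant per block, which may be added to $f$ and subtracted from $g$.

Take $(x,y)$ and $(x',y')$ in consecutive blocks of the group, so that $x$ precedes $x'$ and $y'$ precedes $y$. The rectangle between them contains $4\Lambda$ blocks of the class. Therefore
$$R(x',y)+R(x,y')\ge\langle x'-x,y-y'\rangle\ge2\Lambda\Phi.$$
Choose the free constants in order so that the minima of the two terms on the left are equal. Both are then at least $\Lambda\Phi$.

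This bound extends to rows and columns of nonconsecutive blocks by induction. If $(\bar x,\bar y)$ lies in an intermediate block of the group, the Monge property gives
$$R(x,y')\ge R(x,\bar y)+R(\bar x,y')-R(\bar x,\bar y)\ge(2\Lambda-1)\Phi\ge\Lambda\Phi.$$

Round $\xi'$ and $\zeta'$ to $P$ bits, apply Lemma 7 and (2) with $\lambda=\Phi/h^2\ge\lambda_1$, and rescale by $e^{f/h^2}$ and $e^{g/h^2}$. Entries in the group's blocks are computed with relative error $O(\epsilon)$. Every other entry receives at most $e^{\Lambda-\lambda}\le\epsilon/m^2$ times its target value. There are at most $m^2$ groups, so the total relative error is $O(\epsilon)$.

The number of groups is also $O(mB\Lambda)$. The size is therefore $m^{5+O(1/d)}B^{O(1)}$, and we take $d$ large. □

On the line, any two sorted lists form a Monge pair. In higher dimensions we extract such pairs using two standard results.

- *Cutting lemma* (Chazelle & Friedman, 1990; Matoušek, 1991). Given finitely many weighted hyperplanes, $\mathbb R^D$ can be covered by $O_D(1)$ closed, full-dimensional, possibly unbounded simplices. The interior of each meets hyperplanes of at most half the total weight.
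- *Net theorem* (Haussler & Welzl, 1987). If every set in a family has probability at least $c>0$, then some set of points meets them all, and its size is bounded in terms of $c$ and the VC dimension of the family.

For a closed convex cone $C$, a *$C$-chain* is a sequence whose successive differences lie in $C$. A $C$-chain and a chain for the dual cone $C^*$ form a Monge pair.

**Lemma 9.** *There is an integer $H=H(D)\ge2$ with the following property. If $|X|,|Y|\ge2n^H$, then for some cone $C$, disjoint $C$-chains of length $n$ cover at least a $1/(2H)$ fraction of $X$, and disjoint $C^*$-chains of length $n$ cover at least that fraction of $Y$.*

*Proof.* Let $\mu$ and $\nu$ be finitely supported probability measures on $\mathbb R^D$. Apply the cutting lemma to the hyperplanes $v^\perp$, $v\ne0$, weighted by $\nu$. Let $C$ be the closed cone generated by the simplex of largest $\mu$-measure. Then
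$$\mu(C\cup-C)\ge c,\qquad\nu(C^*\cup-C^*)\ge c\tag{6}$$
for some $c=c(D)>0$. Both cones are defined by $O_D(1)$ linear inequalities, and we consider only such cones from now on.

Call a cone *light* for $X$ if every family of disjoint chains of length $n$ covers fewer than $|X|/(2H)$ points. We claim that some measure $\mu$ on the differences of $X$ has $\mu(C\cup-C)<c$ for every light cone.

Suppose not. By the minimax theorem, some distribution on light cones covers each difference, up to sign, with probability at least $c$. The sets of cones that cover a given vector form a family of VC dimension $O_D(1)$. By the net theorem, $H$ light cones cover all differences up to sign, where $H$ depends only on $D$. This fixes $H$.

Remove a maximal family of disjoint chains of length $n$ for each of these cones. More than $n^H$ points remain. Each cone partially orders them, with ties between equivalent points broken by index, and any two points are comparable in at least one order. So the vectors of heights in the $H$ orders are distinct. Every height is less than $n$, a contradiction.

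Choose $\nu$ for $Y$ in the same way. By (6), $C$ is not light for $X$ and $C^*$ is not light for $Y$. □

**Theorem 3.** *For each $D$ there is $\delta>0$ such that, for all $X,Y\subset[0,1)^D$, all $h>0$ and all $0<\epsilon\le\frac12$, a positive network of size $N^{2-\delta}B^{O(1)}$ satisfies (1). For $D=1$, any $\delta<\frac13$ is admissible.*

*Proof.* The case $D=1$ is Lemma 8. In general, let $\gamma=1/(2H)$ and $n=\lfloor N^\gamma\rfloor$, with $N$ large.

Apply Lemma 9 to a submatrix with both sides at least $2\sqrt N$. Discard chains until each covered fraction lies between $\gamma/2$ and $\gamma$. At least a $\gamma^2/4$ fraction of the submatrix is now partitioned into Monge pairs of length $n$. The rest consists of two submatrices, whose sides are at least $\gamma/2$ times the previous ones.

We can repeat this for $\Omega_D(\log N)$ rounds, after which $N^{2-\Omega_D(1)}$ entries remain. Give each of these its own edge. The at most $N^2/n^2$ Monge pairs cost $n^{7/4}B^{O(1)}$ each by Lemma 8. □

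## 7 Lower Bounds and Conclusions

The first lower bound shows that the dependence on $h$ in Theorems 2 and 3 cannot be removed, even if subtraction is allowed. It uses the annihilating-polynomial method (see Shoup & Smolensky, 1997).

**Theorem 4.** *For almost every $(X,Y)\in\mathbb R^{2ND}$ and all sufficiently small $h$, every linear network with real weights that satisfies (1) has at least $N^2$ edges.*

*Proof.* The $N^2$ polynomials $|x-y|^2$ are linearly independent. So for almost every $(X,Y)$ their values are linearly independent over $\mathbb Q$.

Up to isolated vertices, there are finitely many graphs with fewer than $N^2$ edges. For each, the entries of $A$ are $N^2$ polynomials in fewer than $N^2$ edge weights. They therefore satisfy a fixed nonzero polynomial relation.

Under (1), each monomial of that relation is within a constant factor of $e^{-\alpha/2h^2}$, where $\alpha$ is an integer combination of the squared distances. Distinct monomials have distinct $\alpha$. For small $h$ one monomial exceeds all the others combined, so the relation fails. □

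The second shows that Theorem 1 is optimal up to the power of the logarithm.

**Theorem 5.** *For $X=Y=[n]$, a positive network satisfying (1) has size $\Omega(n\log n/(1+h))$.*

*Proof.* Choose $i,j\in[n]$ independently and uniformly. Then choose a path from $j$ to $i$ with probability proportional to its weight. Given $(i,j)$, the path visits a vertex $v$ with a probability of the form $\pi(i,j)=f(i)g(j)/A(i,j)$.

Comparing with the two opposite corners, and using $\pi\le1$ and $\epsilon\le\frac12$, gives
$$\pi(i,j)\,\pi(i+t,j+t)\le\frac{A(i,j+t)A(i+t,j)}{A(i,j)A(i+t,j+t)}\le9e^{-t^2/h^2}.$$
If $(i,j)$ maximizes $\pi$ on its diagonal, then $\pi(i+t,j+t)\le3e^{-t^2/2h^2}$. So each diagonal sums to $O(1+h)$, and $v$ is visited with probability $O((1+h)/n)$.

Traced backward from $i$, the path determines $j$, which has entropy $\log_2n$. The choice made at $v$ has entropy at most its in-degree. Hence $\log_2n\le O((1+h)/n)\cdot\text{size}$. □

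These results show that the relative tolerance of Lee and Gray can be met without running bounds or pruning. One network serves every positive weight vector, and it has almost linear size for evenly spread data in any fixed dimension.

The bounds are asymptotic. The constants in Theorems 2 and 3 are large, and we report no experiments. Theorem 3 asserts only existence, and its exponent is worse than the best adaptive one. Whether fixed networks can match adaptive algorithms on arbitrarily clustered data remains open.
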